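# A Global Separation Principle for Event Triggered Tracking in Detectable Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns global trajectory tracking when only an output of a known nonlinear plant is measured. No general global separation principle holds for continuous or time-triggered controllers, because the state may escape before the output has visibly changed. We show that a single triggered event removes this obstruction. Consider any real analytic plant that is detectable, in the sense that states which no input can distinguish approach each other with a $\mathcal{KL}$ bound. Every observable analytic plant qualifies. Event-triggered output feedback can then track uniformly bounded references globally, to any prescribed ultimate bound, if and only if this is possible with full state information. No growth condition, uniform observability, forward completeness or bound on the initial state is assumed.

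The controller has a fixed initialization and applies a stored polynomial input until the event. Afterwards its input is piecewise constant, with inter-execution times bounded below on bounded sets of initial states. Disturbances and noise are tolerated within a bound that depends on the size of the initial state and vanishes at the initial instant. An example shows that, in general, no causal controller can avoid this vanishing. The design constants are obtained by compactness arguments.

## I. Introduction

Event based control is usually regarded as an economical implementation of a continuous-time controller [2]. Tallapragada and Chopra [1] developed this approach for trajectory tracking. From a state feedback that tracks a bounded reference, they obtained an event-triggered controller with an ultimately bounded error and a positive minimum inter-execution time. When the reference input has a bounded derivative, their result is global and the ultimate bound is arbitrary. They closed by asking for an extension to output feedback.

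Existing event-triggered output feedback results for nonlinear plants typically start from a suitable continuous-time output feedback [3] or from a special plant structure [4]. One would prefer a separation principle, as in linear theory: a state feedback and detectability should be enough.

Such principles are known in local and semiglobal form. Teel and Praly [5] and Atassi and Khalil [6] treated uniformly observable plants. Coron [7], Shim and Teel [8], and recently Andrieu et al. [9] weakened the observability requirement. Global results need more, such as the absence of finite escape [10], structural or growth conditions [11], or contraction properties [12], [13].

This limitation is intrinsic. Mazenc, Praly and Dayawansa [14] showed that the feedback linearizable, uniformly observable plant
$$\dot x_1=x_2,\qquad \dot x_2=x_2^3+u,\qquad y=x_1 \tag{1}$$
cannot be globally stabilized by continuous dynamic output feedback. It lacks *unboundedness observability*: the state can escape in finite time while the output stays bounded. For such a plant there is no continuous controller to emulate.

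The **main contribution** of this paper is a global separation principle for event-triggered control that includes plants with such hidden escapes. It rests on three results.

1. Suppose some input instantly separates all states that can be separated at all. Theorem 1 characterizes when a sensor with exact measurements can trigger before escape, at a time bounded below on bounded sets of initial states. The condition holds for all observable or detectable plants.
2. Given such an input and detectability, Theorem 2 shows that global practical tracking by event-triggered output feedback is equivalent to global practical tracking with full information. For observable plants the transient bound is unchanged. The controller tolerates small perturbations whose bound vanishes at the initial instant.
3. Theorem 3 shows that the required input exists for every analytic plant with $n$ states. Almost every polynomial of degree at most $4n+1$ will do.

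Only the first execution is triggered by the output, and its time fixes the later schedule. For (1), this event cannot be replaced by a timer or by a constant threshold.

Several ingredients are borrowed. Alternating between probing and control appears in [7], [8], [10]. Steering a plant along a simulated model is the guide method of [18]. Our filter is that of the Kazantzis–Kravaris/Luenberger observer, and Lemma 1 adapts the genericity argument of [7], [16]. Sussmann [15] proved that analytic systems have universal inputs, with stronger conclusions for polynomial systems. Theorem 3 adds a degree bound for analytic plants that depends only on the dimension, in the spirit of [17]. The main new elements are the triggering condition and the induction that joins semiglobal controllers into one global controller.

Section II states the problem, and Section III gives the assumptions and the triggering condition. The results are proved in Section IV. Section V contains examples that show why the main restrictions are needed, and Section VI concludes.

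## II. Problem statement and notation

Consider the plant
$$\dot x=f(x,u)+w_1,\qquad y=h(x)+w_2,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ y\in\mathbb R^p. \tag{2}$$
The input $u$ and the perturbation $w=[w_1;w_2]$ are measurable and locally bounded. We write $\varphi(t,x,u)$ for the maximal solution from $x$ when $w=0$. It may escape in finite time.

As in [1], the reference is generated by $\dot x_d=f_r(x_d,v)$ and is available to the controller, without preview. The signal $\rho=[x_d;v]$ belongs to a nonempty set $\mathcal R$ of solutions on $[0,\infty)$ that is closed under forward time shifts. The tracking error is $\tilde x=x-x_d$. Norms are Euclidean, and class $\mathcal{KL}$ functions are continuous.

A *full-information strategy* $\Gamma$ assigns an input $\Gamma(x(0),\rho)$ to each initial state and reference, in such a way that the input on $[0,t]$ depends on $\rho$ only through its restriction to $[0,t]$. No regularity is required of $\Gamma$.

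The plant is called **trackable** if there are $\beta\in\mathcal{KL}$ and a nondecreasing function $M$ with the following property. For every $r>0$, some strategy yields, when $w=0$,
$$\|\tilde x(t)\|\le\beta(\|\tilde x(0)\|,t)+r,\qquad \|u(t)\|\le M(\|x(0)\|) \tag{3}$$
for all $t\ge0$, $x(0)\in\mathbb R^n$ and $\rho\in\mathcal R$.

Assumptions (A1)–(A3) of [1] imply trackability, even with $r=0$. In that case $\Gamma$ is computed by simulating the state feedback loop. Setting $t=0$ and letting $r\to0$ in (3) shows that $\beta(s,0)\ge s$.

Two states are *indistinguishable*, written $x\sim x'$, if for every input $h(\varphi(t,x,u))=h(\varphi(t,x',u))$ as long as both solutions exist. By continuous dependence, $\sim$ is a closed subset of $\mathbb R^{2n}$. The plant is *observable* if $x\sim x'$ implies $x=x'$.

Our objective is to obtain (3) from intermittent transmissions of filtered output data, with one controller for all initial states.

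## III. Event-triggering condition for output feedback tracking control

The **main assumptions** are the following.

**(H1)** The functions $f$, $h$ and $f_r$ are Lipschitz on compact sets. There is $d\ge0$ with $\|\rho(t)\|\le d$ for all $\rho\in\mathcal R$ and $t\ge0$.

**(H2)** There is a continuous input $u_*$ such that any two states whose outputs under $u_*$ agree on some interval $[0,t]$, $t>0$, are indistinguishable.

**(H3)** There is a function $\beta_0$, either of class $\mathcal{KL}$ or zero, with the following property. If $x\sim x'$, then for every input the two solutions have the same interval of existence, and on it
$$\|\varphi(t,x,u)-\varphi(t,x',u)\|\le\beta_0(\|x-x'\|,t).$$

Theorem 3 shows that (H2) is automatic for analytic plants. Assumption (H3) is our notion of detectability. It holds with $\beta_0=0$ for observable plants, and it is ordinary detectability for linear plants. It also follows from incremental input/output-to-state stability [19].

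For $j\ge1$, let $B_j=\{x:\|x\|\le d+j\}$. The sensor runs the linear filter
$$\dot z_i=-\lambda_i z_i+y,\qquad z_i(0)=0,\qquad i=1,\dots,2n+1. \tag{4}$$
Let $Z(\tau,x)$ be the value of $z(\tau)=[z_1(\tau);\dots;z_{2n+1}(\tau)]$ when $x(0)=x$, $u=u_*$ and $w=0$.

The actuator applies the stored signal $u_*$ until the first event $t_0$. Given rational times $1\ge\tau_1>\tau_2>\cdots\to0$ and thresholds $\eta_j\ge0$, the **triggering condition** is
$$t_0=\min\Big(\{\tau_1\}\cup\big\{\tau_j:\ j\ge2,\ \operatorname{dist}\big(z(\tau_j),Z(\tau_j,B_{j-1})\big)>\eta_j\big\}\Big). \tag{5}$$
Test $j$ fires when no initial state in $B_{j-1}$ explains the data. Large states, which may escape sooner, are tested first. The tests are local to the sensor, and nothing is transmitted before $t_0$. We will show that the minimum in (5) exists under the hypotheses of our theorems.

At $t_0$ the sensor transmits $z(t_0)$, and from then on the input is piecewise constant. An *execution* is a transmission of $z$, a reset of $z$ to zero, or an update of the held input. The execution instants after $t_0$ will depend only on $t_0$.

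## IV. Global ultimate boundedness of the trajectory tracking error

We first show that the filter loses no information.

**Lemma 1.** *Suppose (H1) and (H2) hold. For almost every $\lambda\in(0,\infty)^{2n+1}$ the following is true. If $\tau>0$ is rational and the solutions from $x$ and $x'$ under $u_*$ exist on $[0,\tau]$, then $Z(\tau,x)=Z(\tau,x')$ if and only if $x\sim x'$.*

*Proof.* Indistinguishable states clearly give the same value. For the converse, fix $\tau$. Let $\Omega\subset\mathbb R^{2n}$ be the open set of pairs $q=(x,x')$ with $x\not\sim x'$ whose solutions exist on $[0,\tau]$. Define
$$G(q,\mu)=\int_0^\tau e^{\mu s}\big[h(\varphi(s,x,u_*))-h(\varphi(s,x',u_*))\big]\,ds .$$
This function and its $\mu$-derivatives are locally Lipschitz. By (H2) the bracket is not identically zero, so one of its moments is nonzero. Hence $G(q,\cdot)$ is a nonzero analytic function.

Every zero of $G$ therefore lies in one of the countably many sets $\{g=0,\ \partial_\mu g\ne0\}$, where $g$ is a component of $\partial_\mu^kG$ for some $k\ge0$. Near a point of such a set we have $|\partial_\mu g|\ge c>0$. Any two zeros of $g$ there satisfy $c|\mu-\mu'|\le L\|q-q'\|$, where $L$ is a local Lipschitz constant. Thus the zeros of $G$ are covered by countably many graphs $\mu=\psi_l(q)$ of Lipschitz functions defined on subsets of $\mathbb R^{2n}$.

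If $Z(\tau,x)=Z(\tau,x')$ for some $q\in\Omega$, then $G(q,\lambda_i)=0$ for all $i$. So $\lambda=(\psi_{l_1}(q),\dots,\psi_{l_{2n+1}}(q))$ for some indices. Such vectors lie in countably many Lipschitz images of subsets of $\mathbb R^{2n}$, which form a null set in $\mathbb R^{2n+1}$. Taking the union over rational $\tau$ finishes the proof. ∎

Fix such a $\lambda$ from now on. Let $T_*(x)\in(0,\infty]$ be the escape time from $x$ under $u_*$. For $w=0$, call a rule $x\mapsto t_0(x)$ *causal* if $t_0(x')=t_0(x)$ whenever the outputs from $x$ and $x'$ under $u_*$ are defined and agree on $[0,t_0(x)]$.

The first main result says that an escape can defeat every trigger only if it is exactly invisible.

**Theorem 1.** *Suppose (H1) and (H2) hold and $w=0$. The following are equivalent.*

*(a) For each $j$, $\inf\{T_*(x):x\sim x'\text{ for some }x'\in B_j\}>0$.*

*(b) Some causal rule satisfies $t_0(x)<T_*(x)$ for all $x$, and $\inf_{B_j}t_0>0$ for each $j$.*

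*In this case (5), with $\eta_j=0$ and suitable $\tau_j$, is such a rule. It gives $t_0=\tau_k$, where $k$ is the least index for which $B_k$ contains a state indistinguishable from $x(0)$. The pair $(t_0,z(t_0))$ determines $x(0)$ up to indistinguishability.*

*Proof.* Assume (b), and let $x\sim x'\in B_j$. If $T_*(x)\le t_0(x')$, then $t_0(x)<t_0(x')$, although both outputs are defined and equal on $[0,t_0(x)]$. This contradicts causality. Hence $T_*(x)>\inf_{B_j}t_0$, which gives (a).

Assume (a), and take each $\tau_j$ smaller than the corresponding infimum. Let $x(0)\sim x'\in B_k$ with $k$ least. Both solutions exist on $[0,\tau_k]$. For $j>k$ we have $z(\tau_j)=Z(\tau_j,x')\in Z(\tau_j,B_{j-1})$, so test $j$ does not fire. If $k\ge2$, Lemma 1 shows that $z(\tau_k)$ lies outside the compact set $Z(\tau_k,B_{k-1})$, so test $k$ fires. In all cases $t_0=\tau_k$, and (b) follows. The last assertion is Lemma 1. ∎

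**Remark 1.** Condition (a) follows from unboundedness observability, and also from (H3). For an observable plant, the event time alone certifies that $x(t_0)$ lies in the known compact set $\varphi(\tau_k,B_k,u_*)$. Any semiglobal output feedback design, such as those of [5], [6], [8], can then be started with the parameters for that set. So, under (H1), (H2), observability and exact measurements, one event makes a semiglobal design global.

Exact tests tolerate no perturbation, and positive thresholds create a difficulty. A large state may be nearly indistinguishable from a small one, and then the event time does not bound the state. We resolve this in Theorem 2, after two lemmas. The first is a causal form of the classical chattering approximation.

**Lemma 2.** *Suppose (H1) holds. Let $K\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be closed balls, and let $T,\delta>0$. There are a finite grid on $[0,T]$ and a causal map $\bar u\mapsto u$, from $U$-valued inputs to $U$-valued inputs that are constant between grid points, with the following property. If $\varphi(t,x,\bar u)\in K$ on $[0,T]$, then $\varphi(t,x,u)$ exists and is within $\delta$ of $\varphi(t,x,\bar u)$ on $[0,T]$.*

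*Proof.* Let $K'$ be the closed unit neighborhood of $K$. Let $F$ and $L$ be a bound and a Lipschitz constant for $f$ on $K'\times U$.

Given $\sigma>0$, partition $U$ into Borel sets $U_1,\dots,U_N$ of diameter at most $\sigma$, and pick $u^l\in U_l$. Divide $[0,T]$ into equal blocks of length $\Delta\le\sigma$, and divide each block into $Q\ge N/\sigma$ equal slots. On the first block apply $u^1$. On each later block apply $u^l$ during $n_l$ slots. Here $\sum_l n_l=Q$, and $n_l/Q$ is within $1/Q$ of the fraction of the preceding block that $\bar u$ spent in $U_l$.

The curve $\xi=\varphi(\cdot,x,\bar u)$ is $F$-Lipschitz. Therefore the integral of $f(\xi,u)$ over a block differs from that of $f(\xi,\bar u)$ over the preceding block by at most $\Delta(2LF\Delta+L\sigma+FN/Q)$. Summing, and bounding the unmatched pieces, gives
$$\Big\|\int_0^t[f(\xi,u)-f(\xi,\bar u)]\,ds\Big\|\le C\sigma,\qquad C=T(2LF+L+F)+4F .$$
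By Gronwall's inequality, $\|\varphi(t,x,u)-\xi(t)\|\le C\sigma e^{LT}$ while $\varphi(t,x,u)\in K'$. Choose $\sigma$ so that this is less than $\min\{1,\delta\}$. ∎

A *cycle* is the following procedure on an interval $[0,\tau+T]$. The filter starts from zero, and a probing input is applied on $[0,\tau)$. The sensor then transmits $z(\tau)$. For the remaining time the input is piecewise constant on a fixed finite grid, and is computed causally from $z(\tau)$ and the reference. Define
$$\beta_1(s,t)=\beta(s,t)+\beta_0(2s,t),\qquad M_j=\max\Big\{M(d+j),\ \max_{[0,1]}\|u_*\|\Big\}.$$

**Lemma 3.** *Suppose (H1)–(H3) hold and the plant is trackable. Let $j\ge1$, $T\ge1$ and $0<\varepsilon\le1$. For every sufficiently small rational $\tau>0$ there are a cycle and a margin $\nu>0$ such that*
$$\|\tilde x(t)\|\le\beta_1(\|\tilde x(0)\|,t)+\varepsilon,\qquad 0\le t\le\tau+T, \tag{6}$$
*whenever $x(0)\in B_j$, $\rho\in\mathcal R$ and $\|w\|\le\nu$. The cycle satisfies $\|u\|\le M_j$ for all measurements. Its probing input can be chosen to be either $u_*$ or piecewise constant.*

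*Proof.* Let $\Gamma$ satisfy (3) with $r=\varepsilon/4$. Let $U$ and $K$ be the balls about the origin of radii $M(d+j)$ and $d+\beta(2d+j,0)+\beta_0(2d+2j,0)+2$. Let $L$ be a Lipschitz constant of $f$ on $K\times U$. Choose the parameters in the following order.

1. Take $\delta>0$ with $5\delta e^{LT}\le\varepsilon/4$. Also require that, on $[0,2d+j+1]\times[0,T+1]$, the function $\beta_1$ changes by at most $\varepsilon/4$ when each argument changes by at most $\delta$.
2. Take $\tau\le\delta$ so small that on $[0,\tau]$ every reference moves by at most $\delta$, and so does every solution from $B_j$ with $\|u\|\le M_j$ and $\|w\|\le1$.
3. Take $\eta>0$ with the following property. If $x,x'\in B_j$ and $\|Z(\tau,x)-Z(\tau,x')\|\le2\eta$, then there are $q\sim q'$ in $B_j$ with $\|x-q\|<\delta$ and $\|x'-q'\|<\delta$. This is possible because the pairs with no such $q,q'$ form a compact set, on which the difference is nonzero by Lemma 1.
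4. Take $\nu\le\delta/T$ so small, and the probing input so close to $u_*$, that $\|z(\tau)-Z(\tau,x(0))\|\le\eta$ for all $x(0)\in B_j$ and $\|w\|\le\nu$. Either $u_*$ itself or a fine sample-and-hold version of it will do.

At time $\tau$ the controller selects a point $\hat x$ nearest to $x_d(0)$ in the compact set
$$\{x'\in B_j:\|Z(\tau,x')-z(\tau)\|\le\eta\},$$
and takes $\hat x=0$ if this set is empty. It forms $\bar u=\Gamma(\hat x,\rho(\tau+\cdot))$. It then applies $u(\tau+s)=u^+(s)$, where $u^+$ is obtained from $\bar u$ by Lemma 2. The input bound follows.

Put $e=\|\tilde x(0)\|\le 2d+j$. The true initial state belongs to the displayed set, so $\|\hat x-x_d(0)\|\le e$. Let $q\sim q'$ be given by step 3 for the pair $(x(0),\hat x)$. Then $\|q-q'\|\le\min\{2e+2\delta,\ 2d+2j\}$.

On $0\le s\le T$, compare the five curves
$$\varphi(s,\hat x,\bar u),\quad \varphi(s,\hat x,u^+),\quad \varphi(s,q',u^+),\quad \varphi(s,q,u^+),\quad x(\tau+s).$$
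By Lemma 2, Gronwall's inequality, (H3) and Gronwall's inequality again, the consecutive distances are at most
$$\delta,\qquad \delta e^{LT},\qquad \beta_0(\|q-q'\|,s),\qquad (2\delta+\nu T)e^{LT}.$$
The first curve obeys (3). These bounds therefore keep each successive curve in the interior of $K$, which justifies its existence on $[0,T]$ and the use of $L$. Since $\|\hat x-x_d(\tau)\|\le e+\delta$, we obtain
$$\|\tilde x(\tau+s)\|\le\beta_1(e+\delta,s)+\varepsilon/4+5\delta e^{LT}\le\beta_1(e,\tau+s)+\varepsilon .$$
On $[0,\tau]$ we have $\|\tilde x(t)\|\le e+2\delta\le\beta_1(e,0)+2\delta\le\beta_1(e,t)+\varepsilon$. ∎

We can now prove the separation principle.

**Theorem 2.** *Suppose (H1)–(H3) hold. The following are equivalent.*

*(a) The plant is trackable.*

*(b) There are $\beta'\in\mathcal{KL}$ and a nondecreasing $M'$ such that, for every $r>0$, there are a controller of the form described in Section III, a positive nondecreasing function $\omega$ on $(0,\infty)$, and positive constants $\nu_j,\theta_j$ with the following property. If $j\ge1$, $x(0)\in B_j$, $\rho\in\mathcal R$ and*
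$$\|w(t)\|\le\min\{\omega(t),\nu_j\}\quad\text{for all }t>0, \tag{7}$$
*then the closed loop solution exists on $[0,\infty)$ and satisfies*
$$\|\tilde x(t)\|\le\beta'(\|\tilde x(0)\|,t)+r,\qquad\|u(t)\|\le M'(\|x(0)\|).$$
*Moreover, $t_0$ and all inter-execution times are at least $\theta_j$.*

*The controller does not depend on $j$. If the plant is observable, one can take $\beta'=\beta$.*

*Proof.* If (b) holds, the closed loop with $w=0$ defines a strategy satisfying (3), so (a) holds. Conversely, assume (a). We may suppose that $r\le1$.

*Step 1: a controller for each ball.* Choose $a\in(0,r]$ with $\beta_1(a,0)\le r/4$, and put $\varepsilon=a/4$. Choose $T_j\ge1$ with $\beta_1(2d+j,T_j)\le a/4$.

Let $S$ be a cycle from Lemma 3 for $(1,T_1,\varepsilon)$ with piecewise constant probing. Denote its length by $\ell$ and its margin by $\nu_0$. Since $\|\tilde x\|\le a$ implies $x\in B_1$, estimate (6) and the shift invariance of $\mathcal R$ give the following fact.

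> **(S)** Suppose $S$ is repeated from a time at which $\|\tilde x\|\le a$, and $\|w\|\le\nu_0$. Then $\|\tilde x\|\le r/2$ from that time on, and $\|\tilde x\|\le a/2$ at the start of each later repetition.

Let $F_j$ be a cycle for $(j,T_j,\varepsilon)$ with probing input $u_*$ and probing time $\tau_j$, where $\tau_j<\tau_{j-1}/2$ for $j\ge2$. Take its margin $\nu_j'$ to be at most $\nu_0$. Let $P_j$ be the controller that runs $F_j$ and then repeats $S$. For $x(0)\in B_j$ and $\|w\|\le\nu_j'$ it gives
$$\|\tilde x(t)\|\le\beta_1(\|\tilde x(0)\|,t)+r/2,\qquad \|\tilde x\|\le a/2\ \text{ whenever }S\text{ starts}. \tag{8}$$

All the $P_j$ begin with the same input and the same filter, so the choice among them can be postponed until the event. Our controller $C$ uses (5) and continues as $P_k$ if $t_0=\tau_k$. Let $C_j$ be the same controller with the tests of index greater than $j$ omitted. Thus $C_1=P_1$, and $C_j$ satisfies $\|u\|\le M_j$ for all measurements.

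*Step 2: the inductive claim.* Let $D_j=\max\{\|x-x'\|:x,x'\in B_j,\ x\sim x'\}$, and define
$$b_1=\beta_1,\qquad b_j(s,t)=b_{j-1}(s+D_j,t)+\beta_0(D_j,t).$$
These functions are continuous, nondecreasing in $j$ and $s$, and decrease to zero in $t$. They do not depend on $r$.

We choose $\eta_j>0$ (for $j\ge2$), $\nu_j\in(0,\nu_0]$ and $\bar T_j$ successively so that the following holds.

> **(I$_j$)** Under $C_j$, every solution with $x(0)\in B_j$, $\rho\in\mathcal R$ and $\|w\|\le\nu_j$ exists on $[0,\infty)$ and satisfies
> $$\|\tilde x(t)\|\le b_j(\|\tilde x(0)\|,t)+(1-2^{-j})r .$$
> In addition, $\|\tilde x\|\le a/2$ whenever $S$ starts at a time $t\ge\bar T_j$.

By (8), (I$_1$) holds with $\nu_1=\nu_1'$ and $\bar T_1=0$. Assume (I$_{j-1}$), and consider the compact set
$$\Sigma=\{\bar x\in B_j:\bar x\sim x'\text{ for some }x'\in B_{j-1}\}.$$

*Step 3: states near $\Sigma$ need not be detected.* We show that, for some $\delta>0$, the controller $C_{j-1}$ already gives the conclusions of (I$_j$) when
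$$x(0)\in B_j,\qquad \operatorname{dist}(x(0),\Sigma)<\delta,\qquad \|w\|\le\delta .$$

Choose $T'\ge\bar T_{j-1}$, larger than the lengths of $F_1,\dots,F_{j-1}$, with $\beta_0(D_j,T')\le a/4$. Put $T=T'+\ell$. Whichever test fires, $S$ starts at some time in $[T',T]$.

The solutions in (I$_{j-1}$) have norm at most $R=d+b_{j-1}(2d+j,0)+1$. Let $K$ be the ball about the origin of radius $R+\beta_0(D_j,0)+1$. Let $L$ be a Lipschitz constant for $h$ on $K$ and for $f$ on $K\times\{\|u\|\le M_j\}$. Put $\kappa=(1+T)e^{LT}$, and require
$$\kappa\delta\le a/4,\qquad (L\kappa+1)\delta\le\nu_{j-1}.$$

Let $x(\cdot),u(\cdot),y(\cdot)$ be the closed loop signals under $C_{j-1}$. Pick $\bar x\in\Sigma$ with $\|x(0)-\bar x\|<\delta$, and pick $x'\in B_{j-1}$ with $x'\sim\bar x$. Drive both states with the actual input:
$$\bar x(t)=\varphi(t,\bar x,u),\qquad x'(t)=\varphi(t,x',u).$$

Consider any interval $[0,t_1]\subset[0,T]$ on which $x(\cdot)$ and $\bar x(\cdot)$ exist and stay in $K$. By (H3), $x'(\cdot)$ exists there too. Gronwall's inequality gives $\|x(t)-\bar x(t)\|\le\kappa\delta$. Since $h(\bar x(t))=h(x'(t))$, it follows that
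$$\|y(t)-h(x'(t))\|\le(L\kappa+1)\delta\le\nu_{j-1}.$$

The controller sees only $y$ and $\rho$. Hence on $[0,t_1]$ the curve $x'(\cdot)$ is itself the closed loop solution under $C_{j-1}$ from $x'$, with $w_1=0$ and measurement noise $y-h(x'(\cdot))$, extended by zero after $t_1$. So (I$_{j-1}$) applies to it, and in particular $\|x'(t)\|\le R$. By (H3),
$$\|\bar x(t)-x'(t)\|\le\beta_0(D_j,t),\qquad \|x(t)-x'(t)\|\le\beta_0(D_j,t)+\kappa\delta. \tag{9}$$
Thus $x(\cdot)$ and $\bar x(\cdot)$ start and remain at distance at least $3/4$ from the boundary of $K$. By continuation, all these estimates hold on $[0,T]$.

Put $e=\|\tilde x(0)\|\le2d+j$. From (I$_{j-1}$) and (9), on $[0,T]$,
$$\|\tilde x(t)\|\le b_{j-1}(e+D_j+\delta,t)+\beta_0(D_j,t)+(1-2^{1-j})r+\kappa\delta .$$
By uniform continuity of $b_{j-1}$ on compact sets, we can reduce $\delta$ so that the right side is at most $b_j(e,t)+(1-2^{-j})r$ for all such $e$ and $t$.

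When $S$ starts in $[T',T]$, (I$_{j-1}$) and (9) give $\|\tilde x\|\le a/2+a/4+a/4=a$. Since $\delta\le\nu_0$, fact (S) applies to the true state from that time on. The conclusions of (I$_j$) follow, with $\bar T_j=T+1$.

*Step 4: all other states in $B_j$ are detected.* The compact set $\{x\in B_j:\operatorname{dist}(x,\Sigma)\ge\delta\}$ contains no state indistinguishable from a state of $B_{j-1}$. By Lemma 1 there is $\eta_j>0$ such that every $x$ in this set satisfies
$$\operatorname{dist}\big(Z(\tau_j,x),Z(\tau_j,B_{j-1})\big)>2\eta_j .$$
Choose $\nu_j\le\min\{\delta,\nu_j',\nu_{j-1}/2\}$ so small that, under $u_*$,
$$\|z(\tau_j)-Z(\tau_j,x(0))\|\le\eta_j\quad\text{if }x(0)\in B_j\text{ and }\|w\|\le\nu_j\text{ on }(0,\tau_j]. \tag{10}$$

Now let $x(0)\in B_j$ and $\|w\|\le\nu_j$. If test $j$ fires, then $C_j$ acts as $P_j$, and (8) applies. Otherwise (10) forces $\operatorname{dist}(x(0),\Sigma)<\delta$. Then $C_j$ acts as $C_{j-1}$, and Step 3 applies. This proves (I$_j$).

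*Step 5: the global controller.* Define $\omega(t)=\nu_i$ on $(\tau_{i+1},\tau_i]$, and $\omega(t)=\nu_1$ for $t>\tau_1$. Suppose $x(0)\in B_j$ and (7) holds. Since the $\nu_i$ decrease, we may take $j$ to be the least index with $x(0)\in B_j$.

For $i>j$ we have $x(0)\in B_{i-1}$ and $\|w\|\le\nu_i$ on $(0,\tau_i]$. By (10), test $i$ does not fire. Therefore $t_0$ is well defined, $C$ acts as $C_j$, and (I$_j$) applies. The bounds $\|u\|\le M_j$ define $M'$.

Since $j\le\max\{1,\lceil\|\tilde x(0)\|\rceil\}$, the error bound holds with
$$\beta'(s,t)=\beta_1(s,t)+\sum_{i\ge2}\min\{1,\max\{0,s-i+2\}\}\,b_i(s,t).$$
The sum is locally finite in $s$, so $\beta'\in\mathcal{KL}$. For an observable plant we have $D_i=0$ and may take $\beta_0=0$. Then $b_i=\beta$ for all $i$, and $\beta'=\beta$ suffices.

Finally, $t_0=\tau_k$ for some $k\le j$. The executions consist of the finitely many instants of $F_k$, followed by the periodic schedule of $S$. Only $j$ schedules are possible, and each has a positive minimum gap. This gives $\theta_j$. ∎

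After the first cycle, the inter-execution times do not depend on the initial state. If they are allowed to shrink, exact convergence is also possible.

**Corollary 1.** *Suppose (H1)–(H3) hold, the plant is trackable and $w=0$. Some controller of the form described in Section III achieves $\tilde x(t)\to0$ for every initial state and reference, with finitely many executions on each bounded interval.*

*Proof.* In each $P_k$, replace the $i$-th repetition of $S$ by a cycle with piecewise constant probing for $(1,T^{(i)},\varepsilon/i)$, where $T^{(i)}\ge1$ and $\beta_1(1,T^{(i)})\le\varepsilon/i$. From any state in $B_k$, the error at the end of this cycle is at most $2\varepsilon/i$. During the next cycle it is at most $\beta_1(2\varepsilon/i,0)+\varepsilon/(i+1)$, which tends to zero.

Use (5) with $\eta_j=0$. By (H3), all states indistinguishable from a state of $B_j$ have solutions on $[0,\tau_j]$. As in the proof of Theorem 1, $t_0=\tau_k$ and $x(0)\sim x'$ for some $x'\in B_k$. The closed loops from $x(0)$ and $x'$ then have the same input and output, and their states approach each other by (H3). Each cycle has length at least one and contains finitely many executions. ∎

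The last main result removes (H2) for analytic plants.

**Theorem 3.** *Let $f$ and $h$ be real analytic. Then (H2) holds for almost every $u_*$ in the space $\mathcal P$ of $\mathbb R^m$-valued polynomials of degree at most $4n+1$.*

*Proof.* On the space of points $(x,x',u)\in\mathbb R^{2n+m}$, define the vector fields
$$X_0=[f(x,u);f(x',u);0],\qquad X_i=\partial/\partial u_i\quad(1\le i\le m),$$
and the function $H=h(x)-h(x')$. Let $\mathcal N$ be the common zero set of $H$ and all its iterated Lie derivatives along these fields.

Along an integral curve of any $X_i$ that starts in $\mathcal N$, each of these functions is analytic with zero Taylor series. So $\mathcal N$ is invariant under all the flows. It follows that $\mathcal N=\mathcal N_0\times\mathbb R^m$, where $\mathcal N_0$ is closed and invariant under piecewise constant inputs. By $L^1$ approximation it is invariant under all inputs. Thus $(x,x')\in\mathcal N_0$ implies $x\sim x'$.

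Let $\mathcal A$ be the set of $(q,c)\in\mathbb R^{2n}\times\mathcal P$ such that the pair $q$ is distinguishable but its two outputs under $c$ agree near $t=0$. Within the open set where $q$ is distinguishable, $\mathcal A$ is the common zero set of a family of analytic functions, namely the time derivatives of the output difference at zero.

Such a set is a countable union of analytic submanifolds. Indeed, on a connected analytic manifold either all the functions vanish, or the zeros of one of them lie in countably many analytic hypersurfaces, and one continues by induction on the dimension.

Suppose the projection of $\mathcal A$ to $\mathcal P$ is not a null set. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It therefore has a smooth local section $c\mapsto(q(c),c)\in\mathcal A$. Let $\Psi(t,c)$ solve
$$\partial_t\Psi=X_0(\Psi)+\sum_{i=1}^m\dot c_i(t)X_i,\qquad\Psi(0,c)=(q(c),c(0)).$$
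For some $t_1>0$ and some open set $\mathcal C\subset\mathcal P$, the map $\Psi$ is smooth on $[0,t_1)\times\mathcal C$ and analytic in $t$. Hence $H\circ\Psi\equiv0$ there.

We claim that the range of $D\Psi$ contains $X_0(\Psi),X_1,\dots,X_m$ at a dense set of points $(t,c)$. Fix $c$ and $i\ge1$, and let $e_i$ be the $i$-th unit vector of $\mathbb R^m$. Let $W$ be the space of scalar polynomials $\pi$ of degree at most $4n+1$ with $\pi(0)=0$ and $Dq(c)[\pi e_i]=0$. Then $\dim W\ge2n+1$. For $\pi\in W$ the variation of the initial point vanishes, so
$$\partial_c\Psi(t,c)[\pi e_i]=\Phi(t)\int_0^t g(s)\dot\pi(s)\,ds,\qquad g(s)=\Phi(s)^{-1}X_i, \tag{11}$$
where $\Phi$ is the fundamental matrix of $DX_0(\Psi(\cdot,c))$ with $\Phi(0)=I$.

The last $m$ components of $g$ are constantly $e_i$. Hence the values of $g$ span a space $E$ of dimension $k\le2n+1$. In any basis of $E$, the coordinates of $g$ are linearly independent analytic functions. By elimination, we can choose the basis so that these coordinates are $g_\alpha(s)=s^{o_\alpha}(1+O(s))$ with distinct exponents $o_1,\dots,o_k$. Likewise we can choose $\pi_1,\dots,\pi_k\in W$ with $\dot\pi_\gamma(s)=s^{l_\gamma}(1+O(s))$ and distinct exponents $l_1,\dots,l_k$. Then
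$$\int_0^tg_\alpha\dot\pi_\gamma\,ds=t^{o_\alpha+l_\gamma+1}\Big(\frac1{o_\alpha+l_\gamma+1}+O(t)\Big).$$

The Cauchy matrix $[1/(o_\alpha+l_\gamma+1)]$ is nonsingular, so the determinant of these integrals is a nonzero analytic function of $t$. For all $t$ outside a discrete set, the integrals in (11) therefore span $E$, which contains $g(t)$. At such times $X_i=\Phi(t)g(t)$ lies in the range of $D\Psi$. When this holds for all $i\ge1$, the equation for $\partial_t\Psi$ puts $X_0(\Psi)$ in the range as well. This proves the claim.

Now let $G$ be any smooth function with $G\circ\Psi\equiv0$. Its differential annihilates the range of $D\Psi$. Therefore $(L_{X_i}G)\circ\Psi$ vanishes on a dense set, and hence everywhere, for $0\le i\le m$. Induction starting from $H$ shows that $\Psi$ takes values in $\mathcal N$. At $t=0$ this says that $q(c)$ is an indistinguishable pair, which contradicts the definition of $\mathcal A$. ∎

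Consequently, Theorems 1 and 2 and Corollary 1 hold for analytic plants with (H2) replaced by a generic choice of polynomial $u_*$. In particular, the state feedback assumptions (A1)–(A3) of [1], together with analyticity of $f$ and $h$ and observability, suffice for global event-triggered output feedback tracking.

## V. Examples

**Case I: a hidden finite escape.** Consider the plant (1) with the reference system $\dot x_d=[x_{d,2};v]$. The feedback $u=v-x_2^3-\tilde x_1-\tilde x_2$ shows that it is trackable. It is observable and satisfies (H2) with $u_*=0$. So Theorem 2 applies, despite the impossibility result of [14].

For this plant, a simpler trigger shows the mechanism explicitly. Let $u=0$, $w=0$ and $x_2(0)=a\ne0$, and put $s=\sqrt{1-2a^2t}$. Then
$$x_2(t)=\frac as,\qquad \frac{(y(t)-y(0))^2}{t}=\frac{2(1-s)}{1+s}.$$
Trigger at the first $t>0$ with $(y(t)-y(0))^2\ge t$, or at $t=1$ if that comes first. This gives $t_0=\min\{1,4/(9a^2)\}$, which is at most $8/9$ of the escape time. It also certifies that $|x_2(t_0)|\le2/\sqrt{t_0}$.

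The next result shows that conventional sampling fails for this plant, and that the function $\omega$ cannot be removed from (7).

**Proposition 1.** *Consider (1) with the zero reference, under any controller whose input depends causally on the measured output.*

*(i) Suppose there are $\delta,N>0$ such that $|u(t)|\le N$ whenever $t\le\delta$, $y(0)=0$ and $|y|\le\delta$ on $[0,t]$. Then some solution with $w=0$ escapes in finite time.*

*(ii) Suppose all solutions with $w=0$ exist on $[0,\infty)$. Then for every $\nu>0$ there is a continuous measurement noise with $|w_2(t)|\le\min\{\sqrt{8t},\nu\}$ under which a solution from the origin escapes in finite time.*

*Proof.* (i) Take $x(0)=[0;a]$ with $a^3\ge2N$, $1/a^2<\delta$ and $2/a<\delta$. While $t\le\delta$ and $|y|\le\delta$, we have $\dot x_2\ge x_2^3/2$. Hence
$$0\le y(t)\le\int_a^\infty 2s^{-2}\,ds=2/a<\delta .$$
So the input bound stays in force, and $x_2$ escapes by time $1/a^2$.

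(ii) Let $x(\cdot)$ and $u(\cdot)$ be the noise-free closed loop signals from $[0;a]$, where $a=4/\nu$. Let $x'(\cdot)$ be the solution from the origin under the same input. The difference $D=x_2-x_2'$ satisfies $D(0)=a$ and $\dot D\ge D^3/4$. Since $x(\cdot)$ exists for all time, $x'(\cdot)$ escapes at some time $t^*\le2/a^2$.

For $t<t^*$ put $w_2(t)=x_1(t)-x_1'(t)=\int_0^tD\,ds$. From $D\le4\dot D/D^2$ we get $0\le w_2\le4/a=\nu$. From $\frac{d}{ds}D^{-2}\le-\frac12$ we get $D(s)\le\sqrt{2/(t-s)}$ for $s<t$, and so $w_2(t)\le\sqrt{8t}$. Extend $w_2$ by its limit after $t^*$.

With this noise, the measured output of $x'(\cdot)$ equals $x_1(\cdot)$. The controller therefore applies $u(\cdot)$, and $x'(\cdot)$ is a closed loop solution. ∎

Part (i) covers continuous finite-dimensional dynamic feedback with a fixed initialization. It also covers sample-and-hold feedback that waits, after reading $y(0)$, for a positive time or for a fixed positive change in $y$.

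**Case II: every constant input is blind.** Let $g(s)=se^{-s^2}$, take the zero reference, and consider
$$\dot x_1=x_1^3+u,\qquad \dot x_2=u-x_2,\qquad \dot x_3=-x_3+(u-x_2)g(x_1),\qquad y=x_3 .$$
The feedback $u=-x_1^3-x_1$ gives a globally asymptotically stable cascade, so the plant is trackable.

The plant is also observable. If $x\sim x'$, then $x_3=x_3'$. Comparing $\dot y$ for all values of $u$ gives $g(x_1)=g(x_1')$ and $(x_2-x_2')g(x_1)=0$. These identities persist along any pair of trajectories with a common input. Short input pulses of area $s$ give, in the limit,
$$g(x_1+s)=g(x_1'+s),\qquad (x_2-x_2')\,g(x_1+s)=0\qquad\text{for all }s\in\mathbb R .$$
Since $g$ is not periodic, $x=x'$.

Under any constant input $c$, however, all states $[x_1;c;0]$ produce $y\equiv0$, and their escape times tend to zero as $x_1\to\infty$. Hence a controller that responds to $y\equiv0$ by holding a constant input on an initial interval cannot be global. A start-up signal that is not held constant is thus unavoidable in general. Moreover, the influence of $x_1$ on the output fades as $x_1$ grows. Nevertheless, Theorems 2 and 3 give global practical stabilization of this plant, and Corollary 1 gives global convergence when $w=0$.

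## VI. Conclusions

For detectable analytic plants and uniformly bounded references, we have shown that global practical tracking by event-triggered output feedback is possible exactly when it is possible with full information. For observable plants the same transient bound is retained. Within this class, the result answers the output feedback question of [1]. It also shows that event triggering can solve control problems that continuous finite-dimensional feedback and time-triggered sampling cannot.

The result is an existence theorem. It uses a known model, a fixed initialization and a stored start-up input, and the perturbation bound vanishes at the initial instant. The examples show that the last two features cannot be removed in general. The thresholds, margins and inter-execution times come from compactness arguments and may be very small. Computing useful values for specific classes of plants remains open.
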